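# Shared-Latent Diffusion Sampling Supplies the Irrepresentable Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Shen and Pan (2025) select variables by fitting the lasso to many synthetic data sets from a diffusion model and letting the fits vote. Their guarantee assumes the irrepresentable condition, under which the lasso already works on the raw data. We ask whether the sampler itself can produce this condition. It can, if the rows of each synthetic data set share one reverse trajectory up to a random noise level. For any distribution whose active variables have finite Fisher information, the squared irrepresentability integrated along the reverse process is at most the gap in the Cramér–Rao inequality, with equality for Gaussians. A second sharp inequality controls nonlinear dependence. Neither involves the dimension, whereas a fixed branching level costs a factor $\log p$ in the worst case. Given an accurate generator, it follows that voting with the ordinary lasso is selection consistent in linear, nonparametric and graphical models. No irrepresentable or tail condition on the covariates is needed.

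## 1 Introduction

A generative model lets an analyst replace one data set by many synthetic ones. Diffusion models (Ho et al., 2020; Kotelnikov et al., 2023) are a common choice for tabular data, and Wang, Shen and Pan (2025) use them for variable selection. They draw $B$ synthetic data sets, fit the lasso to each, and keep the variables that are chosen often. Their largest reported gains are on strongly correlated designs. Their theorem, however, assumes a linear model and the irrepresentable condition $\|\Sigma_{S^cS}\Sigma_{SS}^{-1}\|_\infty<1$, the classical condition for the lasso on raw data (Zhao and Yu, 2006; Wainwright, 2009). The obstacle is that a faithful generator reproduces the correlations that mislead the lasso.

Several methods weaken this condition. The Bolasso does so in low dimensions (Bach, 2009), and the randomized lasso does so under a sparse eigenvalue condition (Meinshausen and Bühlmann, 2010). The Puffer transformation orthogonalizes a design of full column rank (Jia and Rohe, 2012) and has a ridge variant (Rohe, 2014). Nouraie et al. (2026) add noise to the design before voting. This acts as an elastic net, and it can either repair the condition or break it. All of these results concern linear models.

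A separate line of work studies the law of a random vector given a noisy copy of it. This is stochastic localization (Eldan, 2013), which is equivalent to reverse diffusion (Montanari, 2023). Eldan (2020) and El Alaoui and Montanari (2022) stop the process at a random time and bound the size of the conditional covariance. We borrow that device, but irrepresentability is a ratio of two covariance blocks, both of which shrink.

The closest work is that of Kwon et al. (2026). They sample from the same conditional law and threshold its covariances to estimate a nonparametric graph. They prove consistency in fixed dimension and leave growing dimension open. Related bounds of Gottwald et al. (2025) assume log-concavity. The idea of reading a gradient from a local lasso appears in Bertin and Lecué (2008) and Ribeiro et al. (2016).

In this paper, we ask whether a diffusion sampler can supply the irrepresentable condition *without changing the distribution of any synthetic row*. We show that it can, by making the rows dependent.

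- Theorem 1 gives sharp, dimension-free bounds on the linear and nonlinear dependence of the inactive variables on the active ones within a synthetic data set.
- Theorem 2 shows that no dimension-free bound holds at a fixed branching level, and it identifies the exact order of the loss.
- Theorem 3 shows that the stability score of a variable approximates the fraction of the population on which its local effect exceeds the penalty.

The last result yields selection consistency for nonparametric regression, an extension that Wang, Shen and Pan propose for future work. It also yields consistency for nonparametric graphs of growing dimension. Our graph result concerns densities on $\mathbb R^p$, whereas Kwon et al. work on a cube, so neither result contains the other.

## 2 Methodology

### 2.1 Variable Selection

Let $x\in\mathbb R^p$ be the covariates, with $p\ge2$, and let $y$ be the response. The diffusion model is trained on $w=(y,x)$, whose law is $P$. We index noise levels by the signal-to-noise ratio $\tau>0$. After a deterministic rescaling, the state at level $\tau$ is

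$$z=w+\tau^{-1/2}\xi,\qquad \xi\sim N(0,I)\text{ independent of }w .$$

The sampler is a Markov process that runs toward increasing $\tau$. If it is exact and is continued from $z$, its output has law

$$P_z(dw)\propto \exp\{-\tau\|w-z\|_2^2/2\}\,P(dw). \tag{1}$$

> **Algorithm 1: Variable selection with shared latents.**
>
> **Input:** a fitted sampler; level $T$; synthetic sample size $m\ge2$; penalty $\lambda$; Monte Carlo size $B$; threshold $\pi_{\rm thres}$.
>
> For $b=1,\dots,B$:
>
> 1. Draw $\tau$ uniformly from $[T,2T]$. Run the sampler once up to level $\tau$, reaching a state $z$.
> 2. Continue from $z$ independently $m$ times, obtaining rows $(y_i,x_i)$.
> 3. With $\lambda^{(b)}=\lambda/\tau^2$, let $\widehat\beta^{(b)}$ be the slope vector minimizing
> $$\frac1{2(m-1)}\sum_{i=1}^m(y_i-\beta_0-x_i^T\beta)^2+\lambda^{(b)}\|\beta\|_1 .$$
>
> **Output:** $\widehat S=\{j:\widehat\Pi_j\ge\pi_{\rm thres}\}$, where $\widehat\Pi_j=B^{-1}\sum_b I(\widehat\beta_j^{(b)}\neq0)$.

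The sampling scheme of Wang, Shen and Pan corresponds to branching at $\tau=0$. Branching later needs no retraining, and each row keeps its marginal law. Within one data set, however, the rows are independent draws from (1).

### 2.2 Graphical Model Selection

The weight in (1) is a product over coordinates, so it preserves the conditional independence graph of $P$. To estimate this graph, we let each coordinate of $w$ play the role of $y$ in turn. The same $B$ data sets serve for all nodes.

### 2.3 Knowledge Transfer

Suppose that a diffusion model for the covariates alone has been pre-trained, and that any response model has been fitted to the labeled data. We then take $w=x$, draw each $y_i$ from the response model at $x_i$, and use $\lambda^{(b)}=\lambda/\tau$. We call this the *transfer version* of Algorithm 1, and that of Section 2.1 the *joint version*.

### 2.4 Theoretical Guarantees

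Let $w\in\mathbb R^d$, and let $A$ be a set of $a\ge1$ coordinates. Write $\mathbb E_z$, $\mathrm{Var}_z$ and $\mathrm{Cov}_z$ for moments under (1), and let $\Gamma=\mathrm{Cov}_z(w)$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Define

$$G_\tau=\Gamma_{A^cA}\Gamma_{AA}^{-1},\qquad R_\tau=\sum_{j\notin A}\mathrm{Var}_z\big(\mathbb E_z[w_j\mid w_A]\big).$$

The irrepresentable condition for $P_z$ with active set $A$ is $\|G_\tau\|_\infty<1$. The quantity $R_\tau$ is the total variance of the other variables that can be explained by arbitrary functions of $w_A$.

**Assumption 1 (Finite Fisher information).** Given $w_{A^c}$, the vector $w_A$ has a weakly differentiable density $q(\cdot\mid w_{A^c})$ on $\mathbb R^a$, and $\psi=-\nabla_{w_A}\log q$ is square integrable.

Put

$$J=\mathbb E\,\psi\psi^T,\qquad \mathcal J=\Big(\sum_{k\in A}J_{kk}^{1/2}\Big)^2 .$$

Let $\Delta=J-\mathrm{Cov}(w_A)^{-1}$ be the Cramér–Rao gap, with $\Delta=J$ if $w_A$ is not square integrable. The variables outside $A$ may be discrete, heavy-tailed, or exactly collinear with one another.

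**Theorem 1 (Irrepresentability along the reverse process).** *Under Assumption 1, $\Gamma_{AA}$ is invertible and the following hold.*

*(a) For every $u\in\mathbb R^a$,*
$$\int_0^\infty \mathbb E\|G_\tau u\|_2^2\,d\tau\le u^T\Delta u ,$$
*with equality for every nondegenerate Gaussian law.*

*(b) $\displaystyle\int_0^\infty\mathbb E\|G_\tau\|_\infty^2\,d\tau\le\mathcal J$.*

*(c) $\displaystyle\int_0^\infty\tau\,\mathbb ER_\tau\,d\tau\le\operatorname{tr}J$.*

*The constant 1 on each right-hand side is best possible.*

For $\tau$ uniform on $[T,2T]$, part (b) gives $\mathbb P(\|G_\tau\|_\infty>1/2)\le4\mathcal J/T$ in every dimension. Thus the irrepresentable condition holds for most latents, which is enough for a vote. The next result explains why $\tau$ is drawn at random.

**Theorem 2 (A fixed level costs a logarithm).**

*(a) Under Assumption 1, $\mathbb E\|G_\tau\|_\infty\le2\sqrt{\mathcal J\log(2d)/\tau}$ for every $\tau>0$.*

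*(b) For every $\delta\in(0,1)$ there are $c>0$ and $d_0$ with the following property. For all $d\ge d_0$ and $\tau>0$, some law on $\mathbb R^d$ with $a=1$ and $J=1$ satisfies*
$$\mathbb P\big(\|G_\tau\|_\infty\ge c\sqrt{\log d/\tau}\big)\ge1-\delta .$$

We now turn to selection. Let $S$ be the active set and $s=|S|$. Each version has a target function $F$ of $w_A$.

- **Joint version.** Assume that $y$ is independent of $x_{S^c}$ given $x_S$ and has a positive conditional density. Give $y$ the index $0$, and take $A=\{0\}\cup S$ and $F=\partial_y\log p(y\mid x_S)$. Put $L^2=\mathbb E\|\nabla F\|_2^2$ and $M^2=\mathbb E(\partial_yF)^2$.
- **Transfer version.** Assume that $F=\mathbb E[y\mid x]$ depends only on $x_S$, and take $A=S$. The response model has conditional mean $\widehat f(x)$ and average conditional variance at most $\sigma^2$. Put $v^2=\mathrm{Var}_P(\widehat f-F)$.

The joint target reflects a standard fact: for a smooth positive density, $y$ and $x_j$ are conditionally independent exactly when $\partial_j\partial_y\log p\equiv0$ (Spantini et al., 2018).

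**Assumption 2 (Smoothness).** $F$ is continuously differentiable, and for $\xi\sim N(0,I_a)$ independent of $w$,
$$\mathbb E\|\nabla F(w_A+t\xi)-\nabla F(w_A)\|_2^4\le H^4t^4,\qquad 0<t\le T^{-1/2}.$$

**Assumption 3 (Fidelity).** For each $\tau\in[T,2T]$, let $P_{z,w}$ and $Q_{z,w}$ be the joint laws of the level-$\tau$ state and the output under the exact and fitted samplers. Then $\mathrm{KL}(P_{z,w}\|Q_{z,w})\le\varepsilon^2$.

Assumption 2 holds whenever $\nabla F$ is Lipschitz, and $H=0$ when $F$ is linear. By data processing, the divergence in Assumption 3 is at most the path-space divergence, which is the quantity controlled by score-matching bounds (Chen et al., 2023). All probabilities below are conditional on the fitted models.

Let $\mathrm{soft}_\lambda(t)=\mathrm{sign}(t)(|t|-\lambda)_+$, applied coordinatewise, and let $\Pi_j=\mathbb P(\widehat\beta_j^{(b)}\ne0)$.

**Theorem 3 (What the stability scores estimate).** *Let $\delta\in(0,1)$ and $K=C_0\delta^{-4}$, where $C_0$ is a sufficiently large universal constant. Suppose that Assumptions 1–3 hold and $m\varepsilon^2\le\delta^2/2$. In the joint version, suppose that*
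$$T\ge K\Big(\mathcal J+\frac{aH^2+M^2J_{00}}{\lambda^2}\Big),\qquad \frac m{\log^2(mp)}\ge K\Big(a^2+\frac{L^2+T^2}{\lambda^2}\Big).$$
*In the transfer version, suppose that*
$$K\Big(\mathcal J+\frac{aH^2}{\lambda^2}\Big)\le T\le\frac{\lambda^2}{Kv^2},\qquad \frac m{\log^2(mp)}\ge K\Big(a^2+\frac{T\sigma^2}{\lambda^2}\Big).$$

*(a) For each $b$, with probability at least $1-\delta$, the lasso solution is unique and supported in $S$, and*
$$\beta^\dagger=\mathrm{soft}_\lambda\big(\nabla_xF(w^{(1)})+e\big)\quad\text{for some }e\text{ with }\|e\|_\infty\le\delta\lambda .$$
*Here $w^{(1)}$ is the first row of the data set, and $\beta^\dagger$ is $\tau\widehat\beta^{(b)}$ in the joint version and $\widehat\beta^{(b)}$ in the transfer version.*

*(b) For every $j=1,\dots,p$,*
$$P\big(|\partial_jF|>(1+\delta)\lambda\big)-\delta\ \le\ \Pi_j\ \le\ P\big(|\partial_jF|>(1-\delta)\lambda\big)+\delta .$$

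**Corollary 1 (Selection consistency).** *Suppose that $P(|\partial_kF|>2\lambda)\ge\pi_0>0$ for all $k\in S$, and that the conditions of Theorem 3 hold with $\delta=\pi_0/4$. With $\pi_{\rm thres}=\pi_0/2$,*
$$\mathbb P(\widehat S\ne S)\le(s+1)e^{-\pi_0B/24}.$$

**Corollary 2 (Graphs).** *Let $P$ have a positive density on $\mathbb R^d$ whose conditional independence graph has maximum degree $s$. Suppose that the conditions of Corollary 1 hold for the joint version at every node, with common $T,m,\lambda,\pi_0$. Then all neighborhoods are recovered with probability at least $1-d(s+1)e^{-\pi_0B/24}$.*

The dimension enters the conditions of Theorem 3 explicitly only through $\log^2(mp)$. The proofs are in the Appendix.

## 3 Examples

### 3.1 Linear Models

Let $y=x^T\beta+\epsilon$ with independent noise $\epsilon\sim N(0,\sigma^2)$, and let $\beta_{\min}=\min_{k\in S}|\beta_k|$. In the joint version, $\nabla_xF=\beta/\sigma^2$ and $H=0$. Corollary 1 therefore applies with $\lambda=\beta_{\min}/(3\sigma^2)$ and $\pi_0=1$, so a majority vote recovers $S$.

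In the transfer version, take $\lambda=\beta_{\min}/3$ and $T=K\mathcal J$. The requirement on the response model becomes
$$\mathrm{Var}_P\big(\widehat f(x)-x^T\beta\big)\le c\,\beta_{\min}^2/\mathcal J$$
for a universal $c>0$. The function $\widehat f$ need not be sparse, linear or continuous.

Consider the Gaussian design of Meinshausen and Bühlmann (2010). Here $S=\{1,2\}$, and $\Sigma$ is the identity apart from $\Sigma_{13}=\Sigma_{23}=\rho$ and the symmetric entries. The irrepresentable condition fails for $1/2<\rho<1/\sqrt2$. Formula (5) below, with $w=x$ and $A=S$, gives
$$\|G_\tau\|_\infty=\frac{2\rho}{1+\tau(1-2\rho^2)} .$$
At $\rho=0.6$, the condition holds for every latent once $\tau>5/7$.

### 3.2 A Pure Interaction

Let $x\sim N(0,I_p)$ and $y=x_1x_2+\epsilon$. Every covariate is uncorrelated with $y$. With independent rows and a fixed penalty, the lasso selects nothing as $m\to\infty$. With shared latents, the transfer version gives $\Pi_1,\Pi_2\approx2\Phi(-\lambda)$, and the probability of selecting any other variable is at most $\delta$.

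### 3.3 Comparison with Isotropic Perturbation

An orthogonal design can also be obtained by adding isotropic noise to one data point and querying the response model. This evaluates the model outside the data distribution.

For instance, let $x_2=x_3$ be independent of $x_1\sim N(0,1)$, and let $F=x_1$. The model $\widehat f=x_1+x_2-x_3$ has no prediction error, yet isotropic perturbation ranks all three variables equally. Algorithm 1 stays within the data distribution, and Theorem 3 applies with $v=0$.

## 4 Discussion

Sharing a latent among the rows of a synthetic data set replaces the irrepresentable condition by finite Fisher information of the active variables. It also makes aggregation useful in two ways. The vote absorbs the occasional unfavorable latent, and different latents probe different parts of the population.

The results have limits. Like the theorem of Wang, Shen and Pan, Theorem 3 is conditional on the accuracy of the generator. Assumption 3 concerns the whole vector $w$, and meeting it in high dimensions requires structure or extensive pre-training. We do not bound the amount of training data needed. Assumption 1 excludes discrete active variables. Some such condition is necessary, since $w_2=2w_1$ with $A=\{1\}$ gives $G_\tau\equiv2$. Finally, we have not analyzed data-driven choices of $T$ and $\lambda$, and we report no simulations.

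## Appendix A: Proof of Theorem 1

### Model and notation

Let $W$ be a standard Brownian motion independent of $w$. Put $\theta_\tau=\tau w+W_\tau$ and $z_\tau=\theta_\tau/\tau$, and let $\mathcal F_\tau$ be the filtration generated by $\theta$. The law of $w$ given $\mathcal F_\tau$ is (1) with $z=z_\tau$. It has moments of all orders.

We use two published results.

- **Gaussian log-Sobolev inequality** (Gross, 1975). If $\mu$ has a weakly differentiable density $g$ with respect to $\gamma=N(z,I/\tau)$, then
$$\mathrm{KL}(\mu\|\gamma)\le\frac1{2\tau}\int\|\nabla\log g\|_2^2\,d\mu .$$
- **I-MMSE formula** (Guo et al., 2005). If $V$ is square integrable and $\xi$ is an independent standard Gaussian vector, then
$$I(V;\sqrt hV+\xi)=\frac12\int_0^h\mathbb E\operatorname{tr}\mathrm{Cov}(V\mid\sqrt tV+\xi)\,dt .$$

### Step 1: Integration by parts

For a polynomial $g$, the function $g(w)e^{-\tau\|w-z\|_2^2/2}$ is bounded and has a bounded gradient. Integrating by parts against $q$ gives
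$$\mathbb E_z[\partial_kg]=\mathbb E_z\big[g\,\{\psi_k+\tau(w_k-z_k)\}\big],\qquad k\in A.$$
Taking $g=1$ and $g=w_j$ yields
$$\mathbb E_z(w_A-z_A)=-\tau^{-1}\mathbb E_z\psi,\qquad \tau\Gamma_{\cdot A}+\mathrm{Cov}_z(w,\psi)=I_{\cdot A}. \tag{2}$$
Suppose $u^Tw_A$ is constant under $P_z$. Multiplying the $A$-rows of the second identity by $u^T$ then gives $u=0$. Hence $\Gamma_{AA}$ is invertible.

### Step 2: Decay of a residual variance

**Lemma 1.** *Let $\phi\in L^2(P)$, and let $D$ be $A$ or $\emptyset$. Let $\phi^\perp$ be the residual of $\phi$ after projection on $(1,w_D)$ in $L^2(P_z)$. Then*
$$\int_0^\infty\mathbb E\|\mathrm{Cov}_z(w,\phi^\perp)\|_2^2\,d\tau\le\inf_{c_0,c}\mathbb E(\phi-c_0-c^Tw_D)^2 .$$

The case $D=\emptyset$ is standard in stochastic localization. For $\tau$ uniform on $[T,2T]$, it gives
$$\mathbb E\|\mathrm{Cov}_z(w,\phi)\|_2^2\le\mathrm{Var}(\phi)/T. \tag{3}$$

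*Proof.* Put $V_\tau=\mathbb E_z(\phi^\perp)^2$ and $r=\mathrm{Cov}_z(w,\phi^\perp)$. Since deterministic coefficients are admissible in the projection, $\mathbb EV_\tau$ is at most the stated infimum. For $h>0$, the vector
$$N=\theta_{\tau+h}-\theta_\tau-h\mathbb E_zw=h(w-\mathbb E_zw)+W_{\tau+h}-W_\tau$$
is $\mathcal F_{\tau+h}$-measurable. At level $\tau+h$ we may therefore keep the old coefficients, or keep the old slope and add $r^TN$ to the intercept. The second choice gives
$$\mathbb E[(\phi^\perp-r^TN)^2\mid\mathcal F_\tau]=V_\tau-h\|r\|_2^2+h^2r^T\Gamma r .$$
Taking the better of the two choices,
$$\frac{\mathbb EV_\tau-\mathbb EV_{\tau+h}}h\ge\mathbb E\big(\|r\|_2^2-h\,r^T\Gamma r\big)_+ .$$
Thus $\mathbb EV_\tau$ is nonincreasing. By monotone convergence, $-\frac d{d\tau}\mathbb EV_\tau\ge\mathbb E\|r\|_2^2$ for almost every $\tau$. The integral of the left side is at most the total decrease of $\mathbb EV_\tau$, which proves the lemma. ∎

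### Step 3: Parts (a) and (b)

Take $\phi=u^T\psi$ and $D=A$. By (2), the slope of $\phi$ on $w_A$ under $P_z$ is $\Gamma_{AA}^{-1}u-\tau u$. Therefore
$$\mathrm{Cov}_z(w_{A^c},\phi^\perp)=-\tau\Gamma_{A^cA}u-\Gamma_{A^cA}(\Gamma_{AA}^{-1}u-\tau u)=-G_\tau u. \tag{4}$$
The infimum in Lemma 1 is always at most $u^TJu$. If $w_A$ is square integrable, integration by parts under $P$ gives $\mathbb E\psi=0$ and $\mathbb E\,w_A\psi^T=I$. The infimum then equals $u^T\{J-\mathrm{Cov}(w_A)^{-1}\}u$. This proves the inequality in (a).

For (b), note that $\|G_\tau\|_\infty$ is at most the sum of the Euclidean norms of the columns of $G_\tau$. Apply (a) to each column and use Minkowski's inequality.

If $P$ is Gaussian with precision matrix $\Omega$, then $\Gamma=(\Omega+\tau I)^{-1}$, $J=\Omega_{AA}$, and
$$G_\tau=-(\Omega_{A^cA^c}+\tau I)^{-1}\Omega_{A^cA}. \tag{5}$$
The integral in (a) is then $u^T\Omega_{AA^c}\Omega_{A^cA^c}^{-1}\Omega_{A^cA}u$. This equals $u^T\Delta u$ by the Schur complement formula.

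### Step 4: Part (c)

Let $\iota(\tau)=\mathbb E\|\mathbb E_z\psi\|_2^2$. This function is nondecreasing and at most $\operatorname{tr}J$. Since $\mathbb E\|w_A-z_A\|_2^2=a/\tau$, the first identity in (2) gives
$$\mathbb E\operatorname{tr}\Gamma_{AA}=\frac a\tau-\frac{\iota(\tau)}{\tau^2}. \tag{6}$$
Let $\mathcal D(\tau)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(w_A\mid z_\tau)\,\|\,N(z_{\tau,A},I/\tau)\big)$. We claim that
$$\iota(\tau)/\tau\le2\mathcal D(\tau)\le\operatorname{tr}J/\tau. \tag{7}$$
The divergence from $N(z_A,I/\tau)$ is at least $\tau/2$ times the squared difference of the means, so the lower bound follows from (2). For the upper bound, condition also on $w_{A^c}$, which by convexity can only increase the expected divergence. The resulting law has density proportional to $q(\cdot\mid w_{A^c})$ with respect to $N(z_A,I/\tau)$. The log-Sobolev inequality now gives the bound.

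Fix $t<t'$. We compute $I(w_A;z_{t'}\mid z_t)$ in two ways. Writing both conditional densities of $w_A$ relative to their Gaussian references gives
$$2I(w_A;z_{t'}\mid z_t)=2\mathcal D(t')-2\mathcal D(t)+a\log(t'/t).$$
By the chain rule, the same information equals $I(w;z_{t'}\mid z_t)-I(w;z_{t'}\mid z_t,w_A)$. Given $z_t$, observing $z_{t'}$ is a Gaussian channel with signal-to-noise ratio $t'-t$. Apply the I-MMSE formula to the laws of $w$ given $z_t$ and given $(z_t,w_A)$. The law of total variance then gives
$$2I(w_A;z_{t'}\mid z_t)=\int_t^{t'}\big(\mathbb E\operatorname{tr}\Gamma_{AA}+\mathbb ER_\tau\big)\,d\tau .$$
Equate the two expressions, use (6) and (7), and let $t'\to\infty$:
$$\int_t^\infty\mathbb ER_\tau\,d\tau=\int_t^\infty\frac{\iota(\tau)}{\tau^2}d\tau-2\mathcal D(t)\le\int_t^\infty\frac{\iota(\tau)-\iota(t)}{\tau^2}\,d\tau .$$
Integrate over $t>0$. By Tonelli's theorem,
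$$\int_0^\infty\tau\,\mathbb ER_\tau\,d\tau\le\int_{(0,\infty)}\Big(\int_0^r dt\int_r^\infty\frac{d\tau}{\tau^2}\Big)d\iota(r)=\int_{(0,\infty)}d\iota\le\operatorname{tr}J .$$

### Step 5: Sharpness

Take $d=2$, $A=\{1\}$, and a Gaussian law with $\Omega_{11}=1$, $\Omega_{12}=-\rho\nu$ and $\Omega_{22}=\nu^2$, where $0<\rho<1$ and $\nu>0$. Then $J=\mathcal J=1$ and $G_\tau=\rho\nu/(\nu^2+\tau)$. The integral in (b) equals $\rho^2$.

Since $R_\tau=G_\tau^2\Gamma_{11}\ge G_\tau^2/(1+\tau)$, the integral in (c) is at least
$$\int_0^\infty\frac{\tau}{1+\tau}\,\frac{\rho^2\nu^2}{(\nu^2+\tau)^2}\,d\tau ,$$
which tends to $\rho^2$ as $\nu\to\infty$. Letting $\rho\to1$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

### Step 1: The upper bound

By (4) and the Cauchy–Schwarz inequality, $|(G_\tau)_{jk}|\le(\Gamma_{jj}\mathbb E_z\psi_k^2)^{1/2}$. Since $\mathbb Ee^{\xi_j^2/4}=\sqrt2$,
$$\mathbb E\max_j\Gamma_{jj}\le\mathbb E\max_j(w_j-z_j)^2\le4\log(2d)/\tau .$$
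The $L^2$ norm of $\sum_k(\mathbb E_z\psi_k^2)^{1/2}$ is at most $\mathcal J^{1/2}$. A second application of the Cauchy–Schwarz inequality proves (a).

### Step 2: A parity construction

Define $\nu>0$ by $(d-1)(2\pi\nu)^{-1/2}e^{-\nu/2}=1$, so that $\nu/\log d\to2$, and put $\alpha=\sqrt{\nu/\tau}$. Let $\omega_2,\dots,\omega_d$ be independent uniform signs with product $\chi$. Set
$$w_j=\alpha\omega_j\quad(j\ge2),\qquad w_1=\chi+N(0,1),$$
where the Gaussian term is independent of the signs. With $A=\{1\}$, we have $J=1$.

Put $t_1=\tanh\{\tau z_1/(1+\tau)\}$ and $t_j=\tanh(\alpha\tau z_j)$ for $j\ge2$. The posterior of the signs is proportional to $(1+t_1\chi)\prod_{j\ge2}(1+t_j\omega_j)$.

Fix $j\ge2$, and write $t_*=\prod_{i\ge2,\,i\ne j}t_i$ and $Z=1+t_1t_jt_*$. The posterior means of $\omega_j$, $\chi$ and $\omega_j\chi$ are, respectively,
$$\frac{t_j+t_1t_*}Z,\qquad\frac{t_jt_*+t_1}Z,\qquad\frac{t_*+t_1t_j}Z .$$
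Hence $\mathrm{Cov}_z(\omega_j,\chi)=t_*(1-t_j^2)(1-t_1^2)/Z^2$.

Given $z$ and the signs, $w_1$ is Gaussian with mean $(\chi+\tau z_1)/(1+\tau)$ and variance $1/(1+\tau)$. Thus $\Gamma_{j1}=\alpha\,\mathrm{Cov}_z(\omega_j,\chi)/(1+\tau)$ and $\Gamma_{11}\le2/(1+\tau)$. Since $Z\le2$,
$$\|G_\tau\|_\infty\ge\frac\alpha8\,(1-t_1^2)\cdot\prod_{i\ge2}|t_i|\cdot\max_{j\ge2}(1-t_j^2). \tag{8}$$

### Step 3: Bounding the three factors

The argument of the hyperbolic tangent defining $t_1$ has second moment at most 2.

For $j\ge2$, we have $|t_j|=\tanh|\ell_j|$, where the variables $\ell_j=\alpha\tau z_j\omega_j$ are independent $N(\nu,\nu)$. By the choice of $\nu$, their density at $r$, multiplied by $d-1$, is $e^{r-r^2/(2\nu)}$. Therefore
$$\mathbb E\Big[-\log\prod_{i\ge2}|t_i|\Big]\le\int_{-\infty}^\infty e^r\,(-\log\tanh|r|)\,dr<\infty .$$
For $0<r_0\le2\nu$, the same formula shows that the probability that no $\ell_j$ lies in $[0,r_0]$ is at most $e^{-r_0}$.

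Apply Markov's inequality to the first two bounds, and take $r_0=\log(3/\delta)$ in the third. For large $d$, each random factor in (8) then exceeds a positive constant depending only on $\delta$, except with probability $\delta/3$. Since $\alpha^2\ge\log d/\tau$ for large $d$, this proves (b). ∎

## Appendix C: Proof of Theorem 3 and Its Corollaries

### Model and notation

We first treat the exact sampler. The letter $C$ denotes universal constants, and $\widehat{\mathrm{Cov}}$ is the sample covariance with divisor $m-1$. Put $\kappa=K^{-1/2}$ and $\ell=\log(mp)/\sqrt m$, so that $a\ell\le\kappa$.

Let the working response $y^\dagger$ be $\tau y$ in the joint version and $y$ in the transfer version. In both versions, $\beta^\dagger$ minimizes
$$\tfrac12\beta^T\widehat\Lambda\beta-\widehat c^{\,T}\beta+\lambda\|\beta\|_1,\qquad \widehat\Lambda=\tau\widehat{\mathrm{Cov}}(x),\quad\widehat c=\tau\widehat{\mathrm{Cov}}(x,y^\dagger). \tag{9}$$
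Let $g=\nabla_xF(z_A)\in\mathbb R^p$, which vanishes outside $S$. Define
$$E=\widehat\Lambda_{\cdot S}-I_{\cdot S},\qquad \eta=\widehat c-\widehat\Lambda g=\tau\widehat{\mathrm{Cov}}(x,y^\dagger-g^Tx).$$
We control $E$ and $\eta$ through seven nonnegative variables $U_1,\dots,U_7$, each with mean at most $C\kappa$.

### Step 1: The design

Let $U_1=\sum_{k\in A}\|\mathrm{Cov}_z(w,\psi_k)\|_2$ and $U_2=(\tau R_\tau)^{1/2}$. By (3) and Theorem 1(c), each has mean at most $(\mathcal J/T)^{1/2}\le\kappa$. By (2),
$$\|\tau\Gamma_{\cdot A}-I_{\cdot A}\|_\infty\le U_1. \tag{10}$$

### Step 2: The nonlinear remainder

Let $\varrho=F(w_A)-F(z_A)-\nabla F(z_A)^T(w_A-z_A)$. Writing $z_A=w_A+t\xi$ with $t=\tau^{-1/2}$,
$$\varrho=t\int_0^1\{\nabla F(w_A+t\xi)-\nabla F(w_A+rt\xi)\}^T\xi\,dr .$$
Assumption 2 and Hölder's inequality give $\mathbb E[\varrho^2\mid\tau]\le9aH^2/\tau^2$. Hence
$$U_3=(\tau\mathbb E_z\varrho^2)^{1/2}/\lambda\quad\text{and}\quad U_4=\|\nabla F(z_A)-\nabla F(w_A^{(1)})\|_2/\lambda$$
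have means at most $3\kappa$ and $\kappa$.

For $j\in S$, (10) gives $\tau\Gamma_{jj}\le1+U_1$. For $j\notin S$, we use that $\varrho$ is a function of $w_A$ given $(\tau,z)$, so that $\mathrm{Cov}_z(x_j,\varrho)=\mathrm{Cov}_z(\mathbb E_z[x_j\mid w_A],\varrho)$. The Cauchy–Schwarz inequality now yields
$$\tau\|\mathrm{Cov}_z(x,\varrho)\|_\infty\le\lambda U_3\max\{(1+U_1)^{1/2},U_2\}. \tag{11}$$

### Step 3: The response

In the joint version, $\psi_0=-F$. Column $0$ of (2) therefore reads $\mathrm{Cov}_z(x,\tau y)=\mathrm{Cov}_z(x,F)$. In the transfer version, $\mathrm{Cov}_z(x,y)=\mathrm{Cov}_z(x,\widehat f)$. In both cases,
$$\tau\mathrm{Cov}_z(x,y^\dagger-g^Tx)=\tau\mathrm{Cov}_z(x,\varrho)+\zeta, \tag{12}$$
where
$$\zeta=\begin{cases}-\partial_yF(z_A)\,\mathrm{Cov}_z(x,\psi_0)&\text{in the joint version,}\\ \tau\,\mathrm{Cov}_z(x,\widehat f-F)&\text{in the transfer version.}\end{cases}$$
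Let $U_5=\|\zeta\|_\infty/\lambda$. By (3) and the Cauchy–Schwarz inequality, its mean is at most $(M+HT^{-1/2})(J_{00}/T)^{1/2}/\lambda$ in the joint version, and at most $2vT^{1/2}/\lambda$ in the transfer version. Both bounds are at most $2\kappa$.

### Step 4: Sampling error

Define
$$U_6=\|\widehat\Lambda_{\cdot S}-\tau\mathrm{Cov}_z(x,x_S)\|_\infty,\qquad U_7=\|\eta-\tau\mathrm{Cov}_z(x,y^\dagger-g^Tx)\|_\infty/\lambda .$$
Lemma 2 below, applied to each of the $s$ columns, gives $\mathbb EU_6\le Cs\ell\le C\kappa$.

For $U_7$, we need the bound, valid for each $\tau\in[T,2T]$,
$$\tau\,\mathbb E\,\mathrm{Var}_z(y^\dagger-g^Tx)\le\begin{cases}C(T^2+L^2+\lambda^2)&\text{in the joint version,}\\ C(T\sigma^2+\lambda^2)&\text{in the transfer version.}\end{cases}$$
In the joint version, it follows from $\mathbb E\,\mathrm{Var}_z(y)\le1/\tau$ and
$$\|g_S^T(x_S-z_S)\|_{L^2}\le L\tau^{-1/2}+2\sqrt a\,H/\tau .$$
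To obtain the last inequality, replace $g$ by $\nabla_xF(w_A)$, which is independent of $w-z$, and bound the difference by Assumption 2. In the transfer version, $y-g^Tx$ is the sum of a function of $z$, the remainder $\varrho$, the error $\widehat f-F$, and the response noise. The bound then follows from Step 2 and $Tv^2\le\lambda^2$.

Lemma 2 and the condition on $m$ now give $\mathbb EU_7\le C\kappa$.

### Step 5: Primal-dual witness

Since $\kappa=\delta^2/\sqrt{C_0}$, Markov's inequality shows that $\max_iU_i\le\delta/40$ with probability at least $1-\delta/2$, provided $C_0$ is large enough. On this event, (10)–(12) give
$$\|E\|_\infty\le U_1+U_6\le\delta/20,\qquad\|\eta\|_\infty\le\lambda(2U_3+U_5+U_7)\le\delta\lambda/10 .$$
In particular, $\widehat\Lambda_{SS}$ is invertible.

Let $\bar\beta$ minimize (9) among vectors supported in $S$, with subgradient $u\in\partial\|\bar\beta_S\|_1$. Then
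$$\widehat\Lambda_{SS}(\bar\beta_S-g_S)=\eta_S-\lambda u,$$
so $\|\bar\beta_S-g_S\|_\infty\le2\lambda$. Put $e'=\eta-E(\bar\beta_S-g_S)$, so that $\|e'\|_\infty\le\delta\lambda/5$.

On $S$, the optimality condition reads $\bar\beta_S+\lambda u=g_S+e'_S$. Outside $S$, we have $(\widehat c-\widehat\Lambda\bar\beta)_j=e'_j$, whose absolute value is less than $\lambda$. Hence $\bar\beta=\mathrm{soft}_\lambda(g+e')$, and $\bar\beta$ solves (9).

Strict dual feasibility and invertibility of $\widehat\Lambda_{SS}$ imply that the solution is unique (Wainwright, 2009, Lemma 1). The vector $e=e'+g-\nabla_xF(w^{(1)})$ satisfies $\|e\|_\infty\le\delta\lambda/5+\lambda U_4\le\delta\lambda$. This proves (a) for the exact sampler, with failure probability $\delta/2$. Since $w^{(1)}\sim P$, it also proves (b) with additive error $\delta/2$.

### Step 6: The fitted sampler and the vote

Given $\tau$, the divergence between the exact and fitted laws of the latent together with its $m$ rows is
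$$\mathrm{KL}\big(\mathrm{law}_P(z)\,\|\,\mathrm{law}_Q(z)\big)+m\,\mathbb E\,\mathrm{KL}\big(P(\cdot\mid z)\,\|\,Q(\cdot\mid z)\big)\le m\varepsilon^2 .$$
In the transfer version, the responses come from the same kernel under both laws and add nothing. By Pinsker's inequality, the total variation distance is at most $(m\varepsilon^2/2)^{1/2}\le\delta/2$. This proves Theorem 3.

For Corollary 1, each $k\in S$ is selected in a given data set with probability at least $3\pi_0/4$. The probability that any variable outside $S$ is selected is at most $\pi_0/4$. The $B$ data sets are independent, so the multiplicative Chernoff bounds give
$$\mathbb P(\widehat S\ne S)\le se^{-\pi_0B/24}+e^{-\pi_0B/12}.$$
Corollary 2 follows by a union bound over the nodes. ∎

It remains to prove the lemma used in Step 4.

**Lemma 2.** *Fix $\tau$, and let $\phi$ be a real function of $z$ and one row. Under the exact sampler,*
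$$\mathbb E\,\big\|\tau\widehat{\mathrm{Cov}}(x,\phi)-\tau\mathrm{Cov}_z(x,\phi)\big\|_\infty\le C\ell\,\{\tau\,\mathbb E\,\mathrm{Var}_z(\phi)\}^{1/2}.$$

*Proof.* Let $k=\lfloor m/2\rfloor$. For $i\le k$, put
$$D_i=\sqrt{\tau/2}\,(x_{2i}-x_{2i-1}),\qquad \phi_i'=\sqrt{\tau/2}\,(\phi_{2i}-\phi_{2i-1}).$$
The vector $\tau\widehat{\mathrm{Cov}}(x,\phi)$ is the average of $k^{-1}\sum_iD_i\phi'_i$ over all permutations of the rows. By convexity, it suffices to treat one permutation.

Given $z$, the terms $D_i\phi'_i$ are independent with mean $\tau\mathrm{Cov}_z(x,\phi)$. Symmetrization and the maximal inequality for Rademacher sums bound the expected deviation by
$$\frac{2\sqrt{2\log(2p)}}k\;\mathbb E\Big[\max_{i\le k}\|D_i\|_\infty\Big(\sum_{i\le k}\phi_i'^2\Big)^{1/2}\Big].$$
Unconditionally, every $\sqrt\tau(x_{ij}-z_j)$ is standard Gaussian, whatever the law of $x$. Hence $\mathbb E\max_i\|D_i\|_\infty^2\le8\log(2mp)$. Also, $\mathbb E\phi_i'^2=\tau\,\mathbb E\,\mathrm{Var}_z(\phi)$. The Cauchy–Schwarz inequality completes the proof. ∎
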